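\documentclass[letterpaper,reprint,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kT}{k_{\mathrm B}T}
\newcommand{\seq}{\sigma_{\mathrm{eq}}}

\begin{document}

\title{Optimal feedback on a stepwise-equilibrated harmonic trap from the equal-step rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noisy position measurements lower the work needed to move a trapped particle. Mottes and Brenner recently found the minimum work and the optimal feedback law for a harmonic trap of fixed stiffness, assuming complete equilibration between moves and a detector whose resolved variance does not depend on the trap position. Their derivation solves a Bellman recursion. We prove the same result, under the same assumptions, without dynamic programming. A linear regression on the observed fluctuations splits the $N$-cycle problem into $N+1$ instances of one elementary fact: numbers with a given sum have the least sum of squares when they are equal. One instance gives the transport cost, and the other $N$ give the harmonic number in the information term. The argument covers randomized and history-dependent policies, and its equality case is the feedback law. We also recover the optimal number of cycles under a fixed overhead, and the non-negativity of the net work when the measurement record is charged its thermodynamic cost.
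\end{abstract}

\maketitle

\section{Introduction}

Moving a harmonic trap between two given positions is a standard test case for minimum-work control of small systems~\cite{schmiedl,sivak}. The problem is easiest when nothing is measured and the particle equilibrates after each move. The mean work of a move is then proportional to its squared length, so the distance should be divided into equal steps. This is the simplest example of the rule that step processes should advance by equal thermodynamic lengths~\cite{nulton}.

Feedback appears to change the character of the problem, since one now optimizes over functions of the measurement record. The second law with feedback limits the possible gain~\cite{su2010}, and optimal trap protocols are known after one measurement~\cite{abreu} and in periodic operation~\cite{bauer}. For a finite sequence of measurements and a prescribed endpoint, Panizon solved the Gaussian problem with finite relaxation~\cite{panizon}, and the solution has been tested with optical tweezers~\cite{reinalter}. Mottes and Brenner treated complete relaxation with an arbitrary translation-covariant detector~\cite{mb}. Their main result is a closed form for the minimum work and for the policy that attains it. Both derivations work backward from the deadline: they set up a Bellman equation, show by induction that its solution is quadratic, and solve a nonlinear Riccati recursion for the curvature.

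Here we obtain the result of Ref.~\cite{mb} from the equal-step rule alone. Following an observed fluctuation extracts work, but it also displaces the trap, and the displacement must be undone before the deadline. Different fluctuations are uncorrelated, so their costs add, and each is undone most cheaply in equal steps over the remaining cycles. A linear regression turns this picture into a proof for all policies. Separating a quadratic control problem according to its noise sources is a known device~\cite{ou}.\footnote{Section~\ref{sec:discussion} describes this and other related work in more detail.} Our contribution is to notice that, in suitable variables, each piece of the present problem is just the open-loop problem.

\section{Stepwise-equilibration model and least-squares form of the work}
\label{sec:model}

A particle at temperature $T=1/(k_{\mathrm B}\beta)$ is held in the potential $H_\lambda(x)=\frac k2(x-\lambda)^2$ with fixed $k>0$. The center must go from $\lambda_0=0$ to $\lambda_N=L$ in $N\ge1$ cycles, numbered $n=0,\dots,N-1$. Given everything that happened before cycle $n$, the position $x_n$ is Gaussian with mean $\lambda_n$ and variance $\seq^2=\kT/k$. A readout $o_n$ is drawn from a kernel $p(o\mid x_n,\lambda_n)$. The controller then moves the center instantaneously to $\lambda_{n+1}$, doing the work
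\begin{equation}\label{eq:Wn}
W_n=\frac k2(x_n-\lambda_{n+1})^2-\frac k2(x_n-\lambda_n)^2 .
\end{equation}
A \emph{policy} is any rule that chooses $\lambda_{n+1}$ from the readouts and centers so far, possibly with independent random numbers, and that ends at $\lambda_N=L$. We minimize the mean of $W=\sum_nW_n$ over all policies. Equalities between random variables are meant almost surely.

Let $\hat x_n=\E[x_n\mid o_n,\lambda_n]$ be the posterior mean. Our only assumption on the detector is that its resolved variance
\begin{equation}\label{eq:eta}
\eta^2=\operatorname{Var}(\hat x\mid\lambda)=\chi\,\seq^2,\qquad 0\le\chi\le1,
\end{equation}
is the same for every $\lambda$. The translation-covariant detectors of Ref.~\cite{mb} have this property, because for them the joint law of $x-\lambda$ and the trap-relative readout does not involve $\lambda$. The noise need not be Gaussian.

\subsection{Observed fluctuation and lead}

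Split each move $\lambda_{n+1}-\lambda_n$ into the observed fluctuation $y_n$ and the lead $v_n$ of the new center over the estimate:
\begin{equation}
y_n=\hat x_n-\lambda_n,\qquad v_n=\lambda_{n+1}-\hat x_n .
\end{equation}
We need three facts about these variables.

First, a posterior mean averages to the prior mean, so $y_j$ has mean zero given everything before cycle $j$. Thus
\begin{equation}\label{eq:orth}
\E[y_j^2]=\eta^2,\qquad \E[Zy_j]=0
\end{equation}
for every square-integrable $Z$ determined before cycle $j$. In particular, $1,y_0,\dots,y_{N-1}$ are mutually orthogonal.

Second, $W_n$ is affine in $x_n$, and the choice of $\lambda_{n+1}$ reveals nothing about $x_n$ beyond $(o_n,\lambda_n)$. Averaging Eq.~\eqref{eq:Wn} at fixed $(o_n,\lambda_n,\lambda_{n+1})$ therefore replaces $x_n$ by $\hat x_n$, as in Refs.~\cite{panizon,mb}, and gives $\frac k2(v_n^2-y_n^2)$. Hence\footnote{The averages are well defined, possibly as $+\infty$, because $W_n$ is bounded below by the integrable variable $-\frac k2(x_n-\lambda_n)^2$.}
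\begin{equation}\label{eq:work}
\E[W]=\frac k2\Bigl(\sum_n\E[v_n^2]-N\eta^2\Bigr).
\end{equation}

Third, the moves add up to $L$:
\begin{equation}\label{eq:end}
\sum_n v_n=L-\sum_j y_j .
\end{equation}

\section{Minimum work and feedback law from equal steps}
\label{sec:main}

We now prove the result of Ref.~\cite{mb}. \emph{In the model of Sec.~\ref{sec:model}, the minimum of $\E[W]$ over all policies is}
\begin{equation}\label{eq:min}
W_N^*=\frac{kL^2}{2N}-\frac{\kT}{2}\,\chi\,(N-\mathcal H_N),
\end{equation}
\emph{where $\mathcal H_N=1+\frac12+\dots+\frac1N$. A policy attains the minimum if and only if, in every cycle,}
\begin{equation}\label{eq:law}
\lambda_{n+1}=\frac{r-1}{r}\,\hat x_n+\frac1r\,L,\qquad r=N-n .
\end{equation}

The only optimization in the proof is the equal-step rule. If $m$ real numbers $z_i$ have sum $s$, then
\begin{equation}\label{eq:equal}
\sum_i z_i^2=\frac{s^2}{m}+\sum_i\Bigl(z_i-\frac sm\Bigr)^2\ge\frac{s^2}{m},
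\end{equation}
with equality exactly when every $z_i$ is $s/m$.

\textbf{Lower bound.} Take any policy with finite mean work. By Eq.~\eqref{eq:work} its leads are square integrable. Regress each lead on the fluctuations seen so far:
\begin{equation}\label{eq:regress}
v_n=a_n-\sum_{j\le n}b_{nj}\,y_j+\rho_n ,
\end{equation}
where $a_n=\E[v_n]$ and $b_{nj}=-\E[v_ny_j]/\eta^2$. (If $\eta=0$, the $y_j$ vanish and we omit the $b_{nj}$ throughout.) This equation defines the residual $\rho_n$, which is orthogonal to $1,y_0,\dots,y_n$, and places no restriction on the policy.

Now average the constraint~\eqref{eq:end}, first as it stands and then after multiplying it by $y_j$. In the second average the leads with $n<j$ drop out by Eq.~\eqref{eq:orth}, so
\begin{equation}\label{eq:sums}
\sum_{n=0}^{N-1}a_n=L,\qquad \sum_{n=j}^{N-1}b_{nj}=1 .
\end{equation}
These sums have $N$ and $N-j$ terms. Orthogonality and the equal-step rule then give
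\begin{align}
\sum_n\E[v_n^2]
&=\sum_na_n^2+\eta^2\sum_j\sum_{n\ge j}b_{nj}^2+\sum_n\E[\rho_n^2]\notag\\
&\ge\frac{L^2}{N}+\eta^2\sum_{j=0}^{N-1}\frac1{N-j}.\label{eq:bound}
\end{align}
The last sum is $\mathcal H_N$. By Eq.~\eqref{eq:work} and $k\eta^2=\chi\kT$, this is the bound $\E[W]\ge W_N^*$.

\textbf{Case of equality.} Equality holds exactly when $a_n=L/N$, $b_{nj}=1/(N-j)$, and $\rho_n=0$, that is, when
\begin{equation}\label{eq:vstar}
v_n=\frac LN-\sum_{j\le n}\frac{y_j}{N-j}\qquad\text{for all }n .
\end{equation}
This is the law~\eqref{eq:law} in different variables. Indeed, that law says that $d_n=(N-n)v_n-(L-\hat x_n)$ vanishes for all $n$. Since $\hat x_0=y_0$ and $\hat x_n-\hat x_{n-1}=v_{n-1}+y_n$, we have
\begin{equation}
\begin{aligned}
d_0&=Nv_0-L+y_0,\\
d_n-d_{n-1}&=(N-n)(v_n-v_{n-1})+y_n ,
\end{aligned}
\end{equation}
and the right-hand sides all vanish precisely when Eq.~\eqref{eq:vstar} holds. Finally, Eq.~\eqref{eq:law} gives $\lambda_N=L$, so it defines a policy. Its leads~\eqref{eq:vstar} are square integrable, so it attains the bound. This completes the proof.

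A shift of the origin gives the full value function of Ref.~\cite{mb}. The least mean work from a center $\lambda$ with $r\ge1$ cycles left is Eq.~\eqref{eq:min} with $(N,L)$ replaced by $(r,L-\lambda)$. The following subsections recover the consequences drawn in that paper, along the same lines as there.

\subsection{Origin of the transport and information terms}

The Fisher metric of the equilibrium family is the constant $\E[(\beta k(x-\lambda))^2]=\beta k$. The squared thermodynamic length of the transport is therefore $\mathcal L^2=\beta kL^2$, and
\begin{equation}\label{eq:split}
2\beta W_N^*=\frac{\mathcal L^2}{N}-\chi\sum_{j=0}^{N-1}\Bigl(1-\frac1{N-j}\Bigr).
\end{equation}
Each term corresponds to one piece of the proof. The first comes from the mean leads $a_n$ and is the open-loop cost. The $j$th summand belongs to the $j$th measurement. Following $y_j$ yields $\chi\kT/2$ on average, and undoing that displacement in $N-j$ equal steps gives back the fraction $1/(N-j)$ of the gain. The harmonic number is the total of these fractions. The work is negative exactly when $\chi N(N-\mathcal H_N)>\mathcal L^2$.

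\subsection{Number of cycles at a fixed overhead}
\label{sec:overhead}

Charge each cycle an extra cost $c\ge0$, and put $\hat c=2\beta c$. The total $\mathcal J_N=W_N^*+cN$ satisfies
\begin{align}
2\beta\mathcal J_N&=\frac{\mathcal L^2}{N}+(\hat c-\chi)N+\chi\mathcal H_N,\label{eq:J}\\
2\beta(\mathcal J_{N+1}-\mathcal J_N)&=\frac{(\hat c-\chi)N^2+\hat cN-\mathcal L^2}{N(N+1)} .\label{eq:dJ}
\end{align}
If $\hat c<\chi$, then $\mathcal J_N\to-\infty$. If $\hat c\ge\chi$ and $\hat c>0$, the numerator in Eq.~\eqref{eq:dJ} is strictly increasing for $N\ge0$ and vanishes at
\begin{equation}
N^*=\frac{2\mathcal L^2}{\hat c+\sqrt{\hat c^{\,2}+4(\hat c-\chi)\mathcal L^2}} .
\end{equation}
The total is then least at $N=\max\{1,\lceil N^*\rceil\}$. The next integer ties with it when $N^*$ is a positive integer. In the remaining case $\hat c=\chi=0$, only the open-loop cost is left, and it has no minimizing $N$ unless $L=0$.

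\subsection{Thermodynamic floor on the overhead}

Suppose now that the controller's memory is reset in every cycle. As in Ref.~\cite{mb}, we take as physical input that a measurement and the erasure of its record together cost at least $\kT\,I$ on average, where $I$ is the mutual information between $x$ and $o$~\cite{su2009,parrondo}. Thus $\hat c\ge2I$.

We bound $I$, at any fixed center, by the standard comparison with a Gaussian posterior~\cite{cover,barber}. We may assume $I<\infty$, so that the posterior has a density. Let $q(x\mid o)$ be Gaussian with mean $\hat x$ and variance $t\seq^2$, where $t>0$. Relative entropy is non-negative and $\E[(x-\hat x)^2]=(1-\chi)\seq^2$, so
\begin{align}
I&=\E\ln\frac{p(x\mid o)}{q(x\mid o)}+\E\ln\frac{q(x\mid o)}{p^{\mathrm{eq}}(x)}\notag\\
&\ge\frac12\Bigl(1-\ln t-\frac{1-\chi}{t}\Bigr).
\end{align}
For $\chi=1$, letting $t\to0$ shows that $I$ cannot be finite. For $\chi<1$, the choice $t=1-\chi$ gives
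\begin{equation}\label{eq:floor}
\hat c\ge2I\ge\ln\frac1{1-\chi}\ge\chi .
\end{equation}
The middle inequality is an equality for additive Gaussian noise, whose posterior is $q$. The last is strict when $\chi>0$.

All three terms of Eq.~\eqref{eq:J} are now non-negative. Hence $\E[W]+cN\ge\mathcal J_N\ge0$ for every policy and every detector obeying Eq.~\eqref{eq:eta}. If $0<\chi<1$, every allowed overhead has $\hat c>\chi$, and Sec.~\ref{sec:overhead} gives a finite optimal number of cycles.

\section{Discussion}
\label{sec:discussion}

The proof uses three properties of the model: each observed fluctuation is orthogonal to the past, the mean work is a sum of squared leads up to a constant, and the moves have a prescribed sum. These reduce the feedback problem to the equal-step rule. In comparison with Ref.~\cite{mb}, we need no Bellman principle, no reduction to memoryless or deterministic policies, no quadratic ansatz, and no recursions for its coefficients. The optimal policy does not have to be guessed either, since it is read off from the equality case, together with its uniqueness.

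Equations~\eqref{eq:min} and~\eqref{eq:law} and their thermodynamic consequences are due to Mottes and Brenner. The feedback law is also the complete-relaxation limit of Panizon's~\cite{panizon}. For perfect measurements and finite relaxation, Reinalter \emph{et al.}\ sum Panizon's recursion in terms of digamma functions, which play the role of $\mathcal H_N$~\cite{reinalter}. The closest precedents for our method lie outside thermodynamics. Ou \emph{et al.}\ use an orthogonal expansion to split stochastic linear-quadratic control into one deterministic problem for each source of uncertainty~\cite{ou}, and Eq.~\eqref{eq:regress} is an elementary form of that idea. Equations~\eqref{eq:work} and~\eqref{eq:end} ask for a nonanticipating sequence of least norm with a given random sum. Dokuchaev studied this question in continuous time~\cite{dokuchaev}, and Bank, Soner, and Vo\ss\ treated a related tracking problem without dynamic programming~\cite{bsv}. Their criterion for a reachable endpoint weights new variance by the inverse of the remaining time, as Eq.~\eqref{eq:bound} does. Equation~\eqref{eq:vstar} also has the form of the consumption-smoothing rule in economics, which spreads each income shock over the remaining periods~\cite{hall}.

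The argument is specific to a translated trap of fixed stiffness. It does not address other landscapes, for which the general Bellman recursion formulated in Ref.~\cite{mb} remains the appropriate tool. It also needs Eq.~\eqref{eq:eta}. If the detector were better at some positions than at others, the policy could influence $\E[y_j^2]$, and the right-hand side of Eq.~\eqref{eq:bound} would depend on the policy.

One extension proposed in Ref.~\cite{mb}, to several dimensions, follows at once for translated harmonic traps. Let the stiffness be a fixed positive-definite matrix $K$, and suppose that $\Sigma=\operatorname{Cov}(\hat x\mid\lambda)$ does not depend on $\lambda$. Along the principal axes of $K$ the work is a sum of one-dimensional works. The $i$th coordinate obeys Eqs.~\eqref{eq:orth}--\eqref{eq:end} with $k=K_{ii}$ and $\eta^2=\Sigma_{ii}$, even when the detector couples the coordinates. The vector form of Eq.~\eqref{eq:law} attains all the one-dimensional bounds together, so
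\begin{equation}
W_N^*=\frac{L^{\mathsf T}KL}{2N}-\frac12\operatorname{tr}(K\Sigma)\,(N-\mathcal H_N).
\end{equation}

\end{document}
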